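# Sharp Label Thresholds for Semi-Supervised Alignment of Manifolds with Mixed Dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The semi-supervised alignment algorithm of Ye and Zhi parametrizes two data sets jointly, using some matched pairs (labels) and the lowest eigenvectors of one alignment matrix. For manifolds of dimensions $p\le d$ and exact local coordinates, $p+1$ labels are enough. We determine, up to a constant factor, how many are needed when the local coordinates are computed by principal component analysis. For evenly sampled, noise-free data sets of about $N$ points each and neighborhoods of bounded size, the threshold is $N^{1-3\min(p,4)/(2d)}$, with an extra factor $\log N$ when $p=4$. The lower bound holds for every placement of the labels, provided the $d$-dimensional manifold is not affine. We also describe the output below the threshold and find the best threshold attainable by weighting the two data sets.

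## 1. INTRODUCTION

Two collections of high-dimensional observations often depend on the same few parameters. A standard model has parameter domains $\Omega_2\subset\Omega_1\subset\mathbb R^d$, of dimensions $p$ and $d$, isometric embeddings $f_j:\Omega_j\to\mathbb R^m$, and data

$$X_1=f_1(T_1),\qquad X_2=f_2(T_2),\tag{1}$$

where $T_j\subset\Omega_j$ is finite and unknown. For $y$ in a set $L\subset T_1\cap T_2$ of *labels*, we are told that $f_1(y)$ and $f_2(y)$ correspond. The problem is to find common coordinates for $X_1$ and $X_2$, from which the other correspondences can be read off [4, 12].

Ye and Zhi [17] approach this problem through Local Tangent Space Alignment (LTSA) [18]. Their Algorithm 4.1 identifies the matched points, adds the alignment matrices of the two sets, and computes the eigenvectors for the $d+1$ smallest eigenvalues. Their null space theorems show that, with exact local coordinates, $p+1$ affinely independent labels suffice. The algorithm, however, obtains its local coordinates by principal component analysis (PCA), which is inexact on a curved manifold even without noise. We ask how many labels it then needs.

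Earlier analyses do not settle this. The smallest nonzero eigenvalue of an exact alignment matrix is bounded in [5, 16]. For a single data set, an error bound for LTSA is given in [9], and [11] relates LTSA to the Hessian energy while setting aside the error of local PCA. The papers [14, 15] relate errors to the conditioning of a submatrix when the coordinates of the labeled points are prescribed.

The closest sharp result that we know concerns graph Laplacian regression, which can ignore sparse labels by forming spikes [6, 8]. Calder, Slepčev and Thorpe [2] show that its critical label rate is $h^2$, where $h$ is the neighborhood radius. For a second-order energy, analogy suggests the rate $h^4$, and the Sobolev embedding suggests that finitely many labels stop working in dimension four; compare [19].

In this paper, we show that alignment follows a different law. Suppose that both sets have about $N$ points and the neighborhoods have bounded size. Then the threshold for the number of labels is

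$$\ell_*=\begin{cases}N^{1-3p/(2d)},&p\le3,\\ N^{1-6/d}\log N,&p=4,\\ N^{1-6/d},&p\ge5.\end{cases}\tag{2}$$

It stays bounded exactly when $d\le6$, $d-p\le1$ and $(p,d)\ne(1,2)$. The excluded pair, a curve and a surface, has the dimensions of [17, Example 5.2]. It requires about $N^{1/4}$ labels, and with fewer the whole surface can be mapped to essentially one point. The reason is that curvature gives the correct coordinates an energy of order $h^6$, which no small correction removes. The labels must make every relative motion of the two sets more expensive than this.

Section 2 states the algorithm and our assumptions. Section 3 proves estimates for one data set, including the lower bound on the curvature energy. Section 4 proves the threshold for general neighborhood sizes. Examples follow in Section 5 and final comments in Section 6.

**NOTATION.** The vector of ones is $e$. For a function $u$ on a finite set $Y$, we put $|u|_Y=(\sum_{y\in Y}u(y)^2)^{1/2}$ and $\|u\|_Y=|u|_Y/\sqrt{\#Y}$. Balls $B(x,s)$ are closed. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. All constants depend only on the $\Omega_j$, the $f_j$ and the number $K$ of Section 2.

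## 2. ALIGNMENT ALGORITHM

Put $d_1=d$ and $d_2=p\ge1$. Each $\Omega_j$ is compact and convex, and we identify its affine hull with $\mathbb R^{d_j}$. Each $f_j$ is injective and $C^4$ up to the boundary, and its Jacobian has orthonormal columns. Let $N_j=\#T_j$ and $\ell=\#L\ge1$. Let $J$ be the disjoint union of $T_1$ and $T_2$ with the two copies of $L$ identified, and write $|u|=|u|_J$.

**Algorithm 2.1** (Semi-supervised alignment [17])

1. For $j=1,2$ and each $\tau\in T_j$, choose a neighborhood $\mathcal N_j(\tau)\subset T_j$.
2. Compute the first $d_j$ principal components of $f_j(\mathcal N_j(\tau))$. Let $\mathcal S_\tau\subset\mathbb R^{\mathcal N_j(\tau)}$ be the span of $e$ and these local coordinates.
3. Let $\Psi_j$ be the sum over $\tau\in T_j$ of the orthogonal projections onto $\mathcal S_\tau^\perp$, each padded with zeros to act on $\mathbb R^J$. Put $\Psi=\Psi_1+\Psi_2$.
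4. Return orthonormal eigenvectors $e/|e|,u_1,\dots,u_d$ for the smallest eigenvalues $\lambda_1\le\dots\le\lambda_{d+1}$ of $\Psi$.

Let $\mathcal V$ be the span of these eigenvectors. The desired subspace $\mathcal A\subset\mathbb R^J$ consists of the affine functions of the parameter. We measure the error by the largest principal angle $\theta$ between them, so that $\sin\theta=\|P_{\mathcal V}-P_{\mathcal A}\|_2$. When $N_1\asymp N_2$, this controls the root mean square error on each data set, up to one common affine map.

We assume that there are $K\ge1$, $k\ge1$ and $h_1,h_2>0$ with the following properties.

- **(A1)** $T_j\cap B(\tau,h_j)\subset\mathcal N_j(\tau)\subset B(\tau,Kh_j)$ for all $\tau\in T_j$.
- **(A2)** For each $x\in\Omega_j$, the ball $B(x,\delta h_j)$ contains at least $k/K$ points of $T_j$, and $B(x,h_j)$ contains at most $Kk$.
- **(A3)** $N_2\le KN_1$ and $h_2\le Kh_1$.

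Here $\delta\in(0,1/16]$ depends only on the domains and is fixed in Lemma 3.1. Throughout, $h_1$ is smaller than a suitable constant.

By convexity, $\Omega_j\cap B(x,s)$ contains a ball of radius $\gtrsim s$ whenever $x\in\Omega_j$ and $s\lesssim1$. Covering and packing with the balls in (A2) therefore gives

$$N_j\asymp kh_j^{-d_j},\qquad \#(T_j\cap B(x,s))\asymp N_js^{d_j}\quad(x\in\Omega_j,\ \delta h_j\le s\lesssim1).\tag{3}$$

Every neighborhood has $\asymp k$ points, and every point lies in $\asymp k$ neighborhoods. In particular, $\|\Psi_j\|_2\lesssim k$.

**Remark 2.1.** Since $f_j$ is bi-Lipschitz, the $k$ nearest neighbors in $\mathbb R^m$ satisfy (A1) and (A2) on grids once $k$ exceeds a constant. For independent samples with density bounded above and below, they do so with high probability when $k\ge C\log N_j$, by Chernoff's inequality. In either case, (A3) holds when $N_1\asymp N_2$.

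## 3. ALIGNMENT MATRIX OF ONE DATA SET

In this section, we drop the index $j$ and write $n=d_j$ and $\Omega(x,s)=\Omega\cap B(x,s)$. For $u\in\mathbb R^T$, let $b_\tau$ be a least squares affine fit to $u$ on $\mathcal N(\tau)$, and set

$$r_\tau=\|u-b_\tau\|_{\mathcal N(\tau)},\qquad \tilde r_\tau=\min_{g\in\mathcal S_\tau}\|u-g\|_{\mathcal N(\tau)}.$$

Let $E(u)$ and $\tilde E(u)$ be the root mean squares of $r_\tau$ and $\tilde r_\tau$ over $\tau\in T$. They correspond to exact and computed local coordinates, respectively. The alignment matrix of this data set satisfies

$$u^T\Psi_ju\asymp kN\tilde E(u)^2.\tag{4}$$

Call $x\in\Omega$ and $\tau\in T$ *close* if $|x-\tau|\le h/2$. To *average* an inequality between close pairs means to square it and apply $k^{-1}\sum_\tau\int_{\Omega(\tau,h/2)}dx$. By (3), this operation takes a nonnegative function of $x$ to a quantity comparable to its integral over $\Omega$. It takes a nonnegative function of $\tau$ to a quantity comparable to its mean over $T$.

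We use two standard facts about $D=\Omega(x,s)$ with $s\lesssim1$. The first is the Bramble–Hilbert lemma [1, Lemma 4.3.8]. For $g\in C^2(D)$, and in the norm of either $L^1(D)$ or $L^2(D)$, there is an affine $b$ with

$$\|g-b\|+s\|\nabla(g-b)\|\lesssim s^2\|\nabla^2g\|.\tag{5}$$

For the second, let $g_s(x)$ be the value at $x$ of the $L^2(D)$ projection of $g$ onto the affine functions. An orthonormal basis of these functions is $O(s^{-n/2})$ on $D$, so

$$|g_s(x)-b(x)|\lesssim s^{-n}\|g-b\|_{L^1(D)}\quad\text{for every affine }b.\tag{6}$$

We first pass from vectors to smooth functions, by a construction familiar in scattered data approximation [13].

**Lemma 3.1.** There is a linear map $u\mapsto U\in C^\infty(\Omega)$ such that

$$h^i|\nabla^i(U-q)(x)|\lesssim\|u-q\|_{\mathcal N(\tau)},\qquad0\le i\le3,\tag{7}$$

for all close $x,\tau$ and all polynomials $q$ of degree at most three. It satisfies

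$$\|U\|_{L^2}\lesssim\|u\|_T,\qquad\|\nabla^2U\|_{L^2}\lesssim h^{-2}E(u),\qquad\|u\|_T\lesssim\|U\|_{L^2}+E(u).\tag{8}$$

For each $u$, there is an affine function $a$ with

$$\|u-a\|_T+\|U-a\|_{H^1}\lesssim h^{-2}E(u).\tag{9}$$

Moreover, $\|\nabla U\|_{L^2}\lesssim\|u\|_T+h^{-2}E(u)$.

**Proof:** For $z\in\Omega$, let $Y_z=T\cap B(z,h/8)$ and $M=\max_{\Omega(z,h/16)}|q|$. Equivalence of norms on cubics gives $h^i|\nabla^iq|\le C_0M$ on $B(z,h)$, with $C_0$ depending only on $\Omega$. Fix $\delta\le\min\{1/16,1/(2C_0)\}$ for both domains. Then $|q|\ge M/2$ within distance $\delta h$ of a maximizer, and hence at $k/K$ or more points of $Y_z$. Thus $M\le2K\|q\|_{Y_z}$, and

$$h^i\sup_{B(z,h)}|\nabla^iq|\lesssim\|q\|_{Y_z}.\tag{10}$$

Let $z$ range over a maximal $h/16$-separated subset of $\Omega$. Choose a smooth partition of unity $\psi_z$ on $\Omega$, supported in the balls $B(z,h/8)$, with $|\nabla^i\psi_z|\lesssim h^{-i}$. Put $U=\sum_z\psi_zq_z$, where $q_z$ is the least squares cubic fit to $u$ on $Y_z$. If $x\in\operatorname{supp}\psi_z$ is close to $\tau$, then $Y_z\subset\mathcal N(\tau)$, so

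$$\|q_z-q\|_{Y_z}\le\|u-q\|_{Y_z}\lesssim\|u-q\|_{\mathcal N(\tau)}.$$

Now (7) follows from (10) and $U-q=\sum_z\psi_z(q_z-q)$. In particular, the map reproduces affine functions.

The mean of $\|u\|^2_{\mathcal N(\tau)}$ over $\tau$ is comparable to $\|u\|_T^2$. Averaging (7) with $(q,i)=(0,0)$ and $(b_\tau,2)$ therefore gives the first two bounds in (8). The choice $(b_\tau,0)$ gives

$$\|u\|_{\mathcal N(\tau)}\lesssim r_\tau+h^{-n/2}\|b_\tau\|_{L^2(\Omega(\tau,h/2))}\lesssim r_\tau+h^{-n/2}\|U\|_{L^2(\Omega(\tau,h/2))},$$

and taking mean squares proves the third. To obtain (9), apply (5) to $U$ on $\Omega$, and then apply the third bound in (8) to $u-a$. The last assertion follows from (8), (9) and $|\nabla a|\lesssim\|a\|_{L^2}$. ∎

We next expand the computed local coordinates. The cubic term is classical for projection onto the exact tangent space; see [3]. Subscripts on $f$ in this section denote directional derivatives.

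**Lemma 3.2.** The space $\mathcal S_\tau$ consists of the functions $c+g_\alpha$, with $c\in\mathbb R$ and $\alpha\in\mathbb R^n$, where

$$g_\alpha(\tau+z)=\alpha\cdot z+\tfrac12(M_\tau\alpha)\cdot f_{zz}-\tfrac16f_{\alpha z}\cdot f_{zz}+O(|\alpha|h^4).\tag{11}$$

The derivatives are taken at $\tau$, and $M_\tau$ is a matrix of norm $O(h)$. Furthermore,

$$\tilde E(u)\lesssim E(u)+h^3\|u\|_T,\qquad E(u)\lesssim\tilde E(u)+h^3\|u\|_T.\tag{12}$$

**Proof:** Since $f_v\cdot f_w$ is constant, $f_v\cdot f_{wz}$ is antisymmetric in $v,w$. It is also symmetric in $w,z$, so it vanishes. Differentiating again gives $f_v\cdot f_{wzy}=-f_{vy}\cdot f_{wz}$. Consequently,

$$f_\alpha\cdot f_{zz}=0,\qquad f_\alpha\cdot f_{zzz}=-f_{\alpha z}\cdot f_{zz},\qquad|f_{vz}|^2=f_{vv}\cdot f_{zz}.\tag{13}$$

Let $A$ be the Jacobian at $\tau$. Let $X$ and $Z$ be the centered data and parameter matrices of the neighborhood. Then $\|X-AZ\|_2\lesssim\sqrt k\,h^2$, while (10) for affine functions gives $\sigma_n(Z)\gtrsim\sqrt k\,h$. If $W$ holds the first $n$ left singular vectors of $X$, it follows that

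$$\|(I-AA^T)W\|_2\le\|(I-AA^T)X\|_2/\sigma_n(X)\lesssim h.$$

Hence $W$ has the same range as $A+M_\tau$, where $A^TM_\tau=0$ and $\|M_\tau\|_2\lesssim h$. Put $g_\alpha(y)=((A+M_\tau)\alpha)\cdot(f(y)-f(\tau))$. Taylor's formula and (13) give (11).

In particular, $g_\alpha=\alpha\cdot z+O(|\alpha|h^3)$. By (10), both $\alpha\cdot z$ and $g_\alpha$ have standard deviation $\gtrsim h|\alpha|$ on $\mathcal N(\tau)$. Let $s_\tau$ be the standard deviation of $u$ there. Projection onto a subspace containing $e$ does not increase standard deviation, so the coefficient $\alpha$ of either least squares fit is $O(s_\tau/h)$. Using the coefficients of each fit in the other problem gives $|r_\tau-\tilde r_\tau|\lesssim h^2s_\tau$.

For $x$ close to $\tau$, (7) gives $s_\tau\lesssim r_\tau+h|\nabla b_\tau|\lesssim r_\tau+h|\nabla U(x)|$. By averaging,

$$|E(u)-\tilde E(u)|\lesssim h^2E(u)+h^3\|\nabla U\|_{L^2}\lesssim hE(u)+h^3\|u\|_T.$$

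This proves (12) for small $h$. ∎

Thus affine functions have $\tilde E=O(h^3)$. We need to exclude the possibility that a nearby vector does much better. Call $\alpha$ a *flat direction* if $f_\alpha$ is constant on $\Omega$. The flat directions form a subspace $F$, which equals $\mathbb R^n$ only when $f$ is affine. Let $\mathcal F$ be the space of affine functions with gradient in $F$.

**Theorem 3.1.** For every $u\in\mathbb R^T$,

$$\min_{b\in\mathcal F}\|u-b\|_T\lesssim h^{-3}\tilde E(u)+h\|u\|_T.$$

**Proof:** Denote the right side by $\eta$. By (12), $h^{-2}E(u)\lesssim\eta$. Lemma 3.1 then provides an affine $a$ with

$$\|u-a\|_T+\|\nabla U-\nabla a\|_{L^2}+\|\nabla^2U\|_{L^2}+h\|\nabla U\|_{L^2}\lesssim\eta.\tag{14}$$

If $\nabla a\in F$, we are done. Otherwise write $\nabla a=\alpha_0+tv$, where $\alpha_0\in F$, $t>0$ and $v$ is a unit vector in $F^\perp$. Define a vector field $G$ by $G(x)\cdot\alpha=f_{\alpha v}(x)\cdot f_{vv}(x)$. It is bounded and Lipschitz, uniformly in $v$.

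Let $c+g_\alpha$ be the best approximation to $u$ in $\mathcal S_\tau$. Let $q$ be the cubic obtained from it by dropping the remainder in (11). For $x$ close to $\tau$,

$$\|u-q\|_{\mathcal N(\tau)}\lesssim\tilde r_\tau+h^4|\alpha|,\qquad\nabla q(x)=\alpha+O(h^2|\alpha|),\qquad\partial_v^3q=-G(\tau)\cdot\alpha.$$

By (7) with $i=1$ and $i=3$,

$$|\nabla U(x)-\alpha|\lesssim h^{-1}\tilde r_\tau+h^2|\alpha|,\qquad|\partial_v^3U(x)+G(\tau)\cdot\alpha|\lesssim h^{-3}\tilde r_\tau+h|\alpha|.$$

The first inequality implies $|\alpha|\lesssim|\nabla U(x)|+h^{-1}\tilde r_\tau$. Combining these estimates gives

$$|\partial_v^3U(x)+G(x)\cdot\nabla U(x)|\lesssim h^{-3}\tilde r_\tau+h|\nabla U(x)|.$$

Now average, and use (14) and $G\cdot\nabla a=t|f_{vv}|^2$. The result is

$$\big\|\partial_v^3U+t|f_{vv}|^2\big\|_{L^2}\lesssim\eta.$$

Let $\phi=\operatorname{dist}(\cdot,\partial\Omega)$. Integration by parts and (14) give $|\int\phi\,\partial_v^3U|\lesssim\eta$, so

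$$t\int_\Omega\phi\,|f_{vv}|^2\lesssim\eta.$$

If the integral vanished, the last identity in (13) would imply $v\in F$. By compactness, it is therefore bounded below on the unit sphere of $F^\perp$. Hence $t\lesssim\eta$, and we may take $b(x)=a(x)-t\,v\cdot x$. ∎

The last estimate of this section bounds how far $u$ can deviate, on a set of labels, from its local fits at a larger scale.

**Lemma 3.3.** Let $L\subset T$, $0<t\lesssim1$ and $\nu(s)=\max_{y\in L}\#(L\cap B(y,2s))$. With $U_t$ defined as in (6),

$$\sum_{y\in L}|u(y)-U_t(y)|^2\lesssim\Big(N+h^{-4}\sum_ss^{4-n}\nu(s)\Big)E(u)^2,$$

where $s$ runs over those of $t,t/2,t/4,\dots$ that exceed $h/4$.

**Proof:** Let $s_0$ be the first of these numbers that is at most $h/4$. Given $y\in T$, there are $\gtrsim k$ points $\tau\in T\cap B(y,h/4)$. For each of them, $y\in\mathcal N(\tau)$, and (6) and (7) give $|U_{s_0}(y)-b_\tau(y)|\lesssim r_\tau$. Therefore

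$$\sum_{y\in T}|u(y)-U_{s_0}(y)|^2\lesssim\frac1k\sum_\tau\sum_{y\in\mathcal N(\tau)}\big(|u(y)-b_\tau(y)|^2+r_\tau^2\big)\lesssim NE(u)^2.$$

By (6) and the $L^1$ case of (5), $|U_s(y)-U_{s/2}(y)|\lesssim s^{2-n}\int_{\Omega(y,s)}|\nabla^2U|$. Summing over $s$ yields

$$|U_t(y)-U_{s_0}(y)|\lesssim\int_\Omega\kappa_y|\nabla^2U|,\qquad\kappa_y=\sum_ss^{2-n}\mathbf 1_{B(y,s)}.$$

The Gram matrix $H$ of the functions $\kappa_y$, $y\in L$, has nonnegative entries

$$H_{yy'}\lesssim\sum_{s'\le s}s^{2-n}(s')^2\,\mathbf 1_{|y-y'|\le2s}\lesssim\sum_ss^{4-n}\,\mathbf 1_{|y-y'|\le2s}.$$

Its norm is at most its largest row sum, which is $\lesssim\sum_ss^{4-n}\nu(s)$. Since $\sum_{y\in L}(\int\kappa_y|\nabla^2U|)^2\le\|H\|_2\|\nabla^2U\|^2_{L^2}$, the lemma follows from (8). ∎

## 4. LABEL THRESHOLD FOR SEMI-SUPERVISED ALIGNMENT

We return to two data sets and write $h=h_1$. The quantities $E_j$ and $\tilde E_j$ refer to restrictions to $T_j$. Define the label rate $\beta=\ell/N_2$, and put

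$$\gamma=\min\{\beta,\mu\},\qquad\mu=\begin{cases}(k\beta)^{4/p},&p\le3,\\ k\beta/\log(2+1/(k\beta)),&p=4,\\ k\beta,&p\ge5.\end{cases}$$

The proofs will show that $\beta$ measures the cost of separating the two sets by spikes at the labels, and $\mu$ the cost of bending the second set between labels.

Let $\rho=\ell^{-1/p}$ and $R=\rho/h_2$. By (3), $k\beta\asymp R^{-p}$, and so

$$\mu^{-1}\asymp R^4\ \ (p\le3),\qquad\mu^{-1}\asymp R^4\log(2+R)\ \ (p=4),\qquad\mu^{-1}\asymp R^p\ \ (p\ge5).\tag{15}$$

**Definition 4.1.** The labels are *well spread* if they are at least $\rho/K$ apart and every ball $B(x,K\rho)$, $x\in\Omega_2$, contains $p+1$ of them that span a simplex of $p$-dimensional volume at least $\rho^p/K$.

Any fixed label set that affinely spans $\Omega_2$ is well spread for some $K$. We use this condition only for upper bounds on the error.

**Lemma 4.1.** If the labels are well spread, then every $u\in\mathbb R^J$ satisfies

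$$\operatorname{dist}(u,\mathcal A)^2\lesssim\big(\beta^{-1}+h^{-4}\log(1/h)\big)N_1E_1(u)^2+\gamma^{-1}N_2E_2(u)^2.$$

**Proof:** We first work on $T_1$. Take $a$ from (9) and $t=\operatorname{diam}\Omega_1$. By (6), $|U_t-a|\lesssim h^{-2}E_1(u)$ on $\Omega_1$. Separation of the labels gives $\nu(s)\lesssim1+\ell s^p$. Since $\Omega_2$ is covered by $O(h^{-p})$ balls of radius $h$, (A2) gives

$$\ell\lesssim kh^{-p}.\tag{16}$$

Consequently,

$$h^{-4}\sum_ss^{4-d}\nu(s)\lesssim\ell h^{-4}\log(1/h)+h^{-d}+\ell h^{p-d}\lesssim\ell h^{-4}\log(1/h)+N_1.$$

Lemma 3.3 now yields

$$\|u-a\|_L^2\lesssim\big(N_1/\ell+h^{-4}\log(1/h)\big)E_1(u)^2.\tag{17}$$

Next, let $v=u-a$ on $T_2$, so that $E_2(v)=E_2(u)$. Let $V$ be its smoothing from Lemma 3.1, and take $t=K\rho$. Then $\nu(s)\lesssim1$ for $s\le t$, and (15) gives $\ell^{-1}h_2^{-4}\sum_ss^{4-p}\lesssim\mu^{-1}$. By Lemma 3.3,

$$\|V_t\|_L^2\lesssim\|v\|_L^2+\gamma^{-1}E_2(u)^2.\tag{18}$$

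For $x\in\Omega_2$, let $D=\Omega_2\cap B(x,2t)$. Let $b$ approximate $V$ in $L^2(D)$ as in (5), and let $y_0,\dots,y_p$ be the labels given by Definition 4.1. By (6),

$$|b(y_i)-V_t(y_i)|\lesssim\rho^{2-p/2}\|\nabla^2V\|_{L^2(D)}.$$

Points of $D$ have bounded barycentric coordinates with respect to the $y_i$, so $\sup_D|b|\lesssim\max_i|b(y_i)|$. Hence

$$\int_DV^2\lesssim\rho^p\sum_iV_t(y_i)^2+\rho^4\int_D|\nabla^2V|^2.$$

Sum over a maximal $\rho$-separated set of points $x$. The sets $D$ cover $\Omega_2$ with bounded overlap, so (8) gives

$$\|v\|_{T_2}^2\lesssim\|V_t\|_L^2+(1+R^4)E_2(u)^2.$$

By (15) and $\gamma\le1$, we have $1+R^4\lesssim\gamma^{-1}$. Thus (18) implies $\|v\|_{T_2}^2\lesssim\|v\|_L^2+\gamma^{-1}E_2(u)^2$. Insert this, (9) and (17) into

$$|u-a|^2\le N_1\|u-a\|_{T_1}^2+N_2\|v\|^2_{T_2},$$

and use $N_2\le KN_1$. ∎

In the other direction, we construct inexpensive motions of the second set that leave the first set fixed.

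**Lemma 4.2.** There is $c_1>0$ such that the following holds for every label set. If $\gamma\le c_1$, some nonzero $w\in\mathbb R^J$ vanishes on $T_1$ and satisfies $w^T\Psi w\lesssim k\gamma|w|^2$. If $p\le3$ and $\mu\le c_1$, there is a $d$-dimensional space of vectors that vanish on $T_1$ and satisfy $w^T\Psi w\lesssim k\mu|w|^2$.

**Proof:** If $\gamma=\beta$, take $w=\mathbf 1_{T_2\setminus L}$. Then $w^T\Psi w=\mathbf 1_L^T\Psi_2\mathbf 1_L\lesssim k\ell$ and $|w|^2=(1-\beta)N_2$. This proves the first assertion in that case, which includes all $p\ge5$.

It remains to consider $p\le4$ and $\mu\le c_1$. By (15), we may assume that $R$ is large. Since $\rho\le1$, we have $h_2^6\le R^{-6}\lesssim\mu$. By (4) and (12), it suffices to find functions that vanish on $L$ and satisfy $E_2(w)^2\lesssim\mu\|w\|^2_{T_2}$, and to extend them by zero to $T_1$. We use Taylor's bound $r_\tau\lesssim h_2^2\sup_{B(\tau,Kh_2)}|\nabla^2w|$.

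Let $p\le3$. The set $\Omega_2$ contains $\ell+d$ disjoint balls of radius $\asymp\rho$, and at least $d$ of them contain no label. In each of $d$ such balls, take a smooth bump $w$ that equals one on the concentric ball of half the radius and has $|\nabla^2w|\lesssim\rho^{-2}$. By (3),

$$\|w\|^2_{T_2}\gtrsim\rho^p,\qquad E_2(w)^2\lesssim\rho^pR^{-4}.$$

These $d$ vectors are orthogonal, so the required bound extends to their span with an extra factor $d$.

Let $p=4$. By [10, Chapter VI, Theorem 2], there is a function $\Delta\asymp\operatorname{dist}(\cdot,L)$, smooth off $L$, with $|\nabla^i\Delta|\lesssim\Delta^{1-i}$ for $i=1,2$ and constants independent of $L$. Fix a smooth $\chi$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Put

$$w=\chi\Big(\frac{3\log(\Delta/h_2)}{\log R}-1\Big),$$

with $w=0$ on $L$. Then $w=0$ where $\Delta\le h_2R^{1/3}$, and $w=1$ where $\Delta\ge\rho R^{-1/3}$. By (3), $w$ differs from one at only $O(N_2R^{-4/3})$ sample points, so $\|w\|_{T_2}\gtrsim1$.

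Also $|\nabla^2w|\lesssim\Delta^{-2}/\log R$. For large $R$, the residual $r_\tau$ vanishes unless $s=\operatorname{dist}(\tau,L)$ satisfies $h_2R^{1/3}\lesssim s\le\rho$, and then $r_\tau\lesssim h_2^2s^{-2}/\log R$. Each of the $O(\log R)$ dyadic ranges of $s$ contains $O(\ell N_2s^4)$ points $\tau$. Hence

$$E_2(w)^2\lesssim\frac{\ell h_2^4}{\log R}=\frac1{R^4\log R}\asymp\mu.\qquad∎$$

We can now prove the main result. It also covers the weighted matrices $\Psi_\omega=\Psi_1+\omega\Psi_2$, for which the error angle is denoted by $\theta_\omega$.

**Theorem 4.1.** Under (A1)–(A3), there are constants $c,C>0$ such that the following hold for all sufficiently small $h$.

(i) If the labels are well spread, then
$$\sin^2\theta\le C\Big(\frac{h^6}{\gamma}+h^2\log\frac1h\Big).$$

(ii) If $f_1$ is not affine and $\gamma\le ch^6$, then $\sin\theta\ge c$, wherever the labels are placed.

(iii) For $\omega=(h_1/h_2)^6$, statement (i) holds for $\theta_\omega$ with $\beta$ in place of $\gamma$. For every $\omega>0$, statement (ii) holds for $\theta_\omega$ with $\beta$ in place of $\gamma$.

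**Proof:** *Upper bounds.* Let $\omega$ be $1$ or $(h/h_2)^6$, so that $\omega h_2^6\lesssim h^6$. Put $\mathcal E(u)=N_1E_1(u)^2+\omega N_2E_2(u)^2$. By (4) and (12),

$$k^{-1}u^T\Psi_\omega u+h^6|u|^2\asymp\mathcal E(u)+h^6|u|^2.$$

The form $\mathcal E$ vanishes on the $(d+1)$-dimensional space $\mathcal A$, so $\lambda_{d+1}(\Psi_\omega)\lesssim kh^6$. Every unit vector $u\in\mathcal V$ therefore has $\mathcal E(u)\lesssim h^6$. By Lemma 4.1,

$$\sin^2\theta_\omega\lesssim\frac{h^6}\beta+h^2\log\frac1h+\frac{h^6}{\omega\gamma}.$$

For $\omega=1$, this is (i). For $\omega=(h/h_2)^6$, the last term is $h_2^6/\gamma$. If $\gamma=\beta$, it is $O(h^6/\beta)$. Otherwise $p\le4$, and (15) with $R\le1/h_2$ bounds it by $O(h_2^2\log(1/h_2))=O(h^2\log(1/h))$. This proves the first half of (iii).

*Lower bounds.* For affine $a$, (8) and (A3) give

$$|a|\asymp|a|_{T_1}\asymp\sqrt{N_1}\,\|a\|_{L^2(\Omega_1)}.\tag{19}$$

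If $w$ vanishes on $T_1$, then $|a|\lesssim|a|_{T_1}\le|w-a|$, and hence $|w|\lesssim|w-a|$. Thus there is $c_0>0$ such that

$$\operatorname{dist}(w,\mathcal A)\ge c_0|w|\quad\text{whenever }w=0\text{ on }T_1.\tag{20}$$

For (ii), put $\omega=1$ and $\varepsilon=\gamma/h^6$, and take $w$ from Lemma 4.2. For (iii), put $\varepsilon=\beta/h^6$ and take $w=\mathbf 1_{T_2}$. In the latter case, for every $\omega$,

$$w^T\Psi_\omega w=\mathbf 1_L^T\Psi_1\mathbf 1_L\lesssim k\beta|w|^2,\qquad\operatorname{dist}(w,\mathcal A)\ge c_0\sqrt{N_2-\ell}-\sqrt\ell.$$

In both cases, for small $\varepsilon$, normalizing gives a unit vector $w$ with $w^T\Psi_\omega w\lesssim k\varepsilon h^6$ and $\operatorname{dist}(w,\mathcal A)\ge c_0/2$.

If $\sin\theta_\omega>c_0/4$, we are done. Otherwise $\operatorname{dist}(w,\mathcal V)\ge c_0/4$. Since $w^T\Psi_\omega w\ge\lambda_{d+2}\operatorname{dist}(w,\mathcal V)^2$, we obtain $\lambda_{d+1}\le\lambda_{d+2}\lesssim k\varepsilon h^6$.

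Let $\mathcal F$ be the space of Theorem 3.1 for $f_1$. As $\Psi_\omega-\Psi_1$ is positive semidefinite, that theorem and (4) give

$$\min_{b\in\mathcal F}|u-b|_{T_1}\lesssim h^{-3}\big(k^{-1}u^T\Psi_\omega u\big)^{1/2}+h|u|\qquad(u\in\mathbb R^J).\tag{21}$$

Since $f_1$ is not affine, there is an affine function $a$ that is orthogonal to $\mathcal F$ in $L^2(\Omega_1)$ and has $|a|=1$. By (19), $\min_{b\in\mathcal F}|a-b|_{T_1}\gtrsim1$. Apply (21) to $u=P_{\mathcal V}a$, which satisfies $|u-a|\le\sin\theta_\omega$. We find

$$1\lesssim\sin\theta_\omega+\sqrt\varepsilon+h.$$

For small $\varepsilon$ and $h$, this bounds $\sin\theta_\omega$ below. ∎

**Corollary 4.1.** Suppose also that $k\le K$, that $N=N_1\le KN_2$, and that $f_1$ is not affine. Let $\ell_*$ be given by (2). There is $c>0$, and for each $\epsilon>0$ there is $C_\epsilon$, such that for large $N$:

- any well spread set of at least $C_\epsilon\ell_*$ labels gives $\sin\theta\le\epsilon$;
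- any set of at most $c\ell_*$ labels gives $\sin\theta\ge c$.

The threshold $\ell_*$ is bounded if and only if $d\le6$, $d-p\le1$ and $(p,d)\ne(1,2)$. With the weight $\omega=(h_1/h_2)^6$, the threshold becomes $N^{1-6/d}$ for every $p$, and no weight improves its order.

**Proof:** By (3), $h^6\asymp N^{-6/d}$. In the three cases of (2), $\gamma$ is comparable to $\beta^{4/p}$, $\beta/\log(2+1/\beta)$ and $\beta$, respectively. These functions increase with $\beta$. At $\ell=t\ell_*$, with $t$ fixed and $N$ large, we have $\gamma/h^6\asymp t^{\max(1,4/p)}$. Now apply Theorem 4.1. The list of pairs is read off from (2). ∎

The next result describes the output below the threshold.

**Theorem 4.2.** Assume (A1)–(A3), and suppose that $f_1$ has no nonzero flat direction. For every label set,

$$\min_{c\in\mathbb R}|u_1-ce|_{T_1}\lesssim h^{-3}\sqrt\gamma+h.$$

If $p\le3$, the same bound holds for each of $u_1,\dots,u_d$, with $\mu$ in place of $\gamma$.

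**Proof:** The claims are trivial if $\gamma>c_1$ or $\mu>c_1$, respectively. Otherwise take $w$ from Lemma 4.2. Adding a multiple of $e$ leaves $w^T\Psi w$ unchanged, and $|w+ce|\ge c_0|w|$ by (20). The minimax principle gives $\lambda_2\lesssim k\gamma$ in the first case and $\lambda_{d+1}\lesssim k\mu$ in the second. Since $\mathcal F$ consists of the constants, (21) completes the proof. ∎

**Remark 4.1.** In [17, Example 5.2], $d$ principal components are kept on both data sets. Keeping more than $p$ on the second set can only decrease $\Psi_2$ in the semidefinite order. The lower bounds of Theorem 4.1, and Theorem 4.2, therefore hold for that variant with the same proofs.

**Remark 4.2.** The threshold comes from solving a single eigenvalue problem; the data themselves require only $p+1$ labels. By (9) and (12), LTSA on $X_j$ alone gives coordinates that, scaled to unit mean square, lie within $O(h_j)$ in $\|\cdot\|_{T_j}$ of a uniformly nonsingular affine map $A_j$. Take their mean over the data points within distance $t=h^{2/(d+2)}$ of $f_j(y)$. By (3) and the Cauchy–Schwarz inequality, this mean is

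$$A_j(y)+O(t+ht^{-d/2})=A_j(y)+O(t).$$

Thus $p+1$ fixed affinely independent labels determine $A_1A_2^{-1}$ up to $O(t)$, in all dimensions. This combines the two-stage approach of [12] and [17, Theorem 4.1] with the enlargement of labels used in [8].

## 5. EXAMPLES

The following examples are consequences of Section 4. Each uses grids and a large fixed number of nearest neighbors.

**Example 5.1** (A curve and a surface). Let $\Omega_1=[0,1]^2$, $\Omega_2=[0,1]\times\{0\}$ and

$$f_1(s,t)=(\cos s,\sin s,\cos t,\sin t).$$

This map has no nonzero flat direction. Let $f_2$ be any smooth embedded arc with unit speed. Give $T_1$ spacing $1/n$ and $T_2$ spacing $1/n'$, where $n'$ is a multiple of $n$ and $n'\le n^2$. Label $\ell\ge2$ common points, as evenly as possible. With exact local coordinates, the null space is always $\mathcal A$. For Algorithm 2.1, we have $\gamma\asymp\mu$ and

$$h^6/\gamma\asymp\Big(\frac{n'}{\ell n^{3/2}}\Big)^4.$$

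Two labels therefore give $\theta\to0$ when $n'=o(n^{3/2})$. Now keep the surface and the labels unchanged, and add unlabeled points to the curve until $n'/n^{3/2}\to\infty$. By Theorem 4.2, both computed coordinates become asymptotically constant on the surface, in mean square. At $n'=n^2$, recovery requires about $\sqrt n\asymp N^{1/4}$ labels. The weight in Theorem 4.1(iii) restores convergence with two.

**Example 5.2** (A curve and a solid). Let $p=1$, $d=3$ and $N_1\asymp N_2\asymp N$, with $f_1$ not affine. The threshold is $N^{1/2}$. However, (16), which holds for every label set, allows only $O(N^{1/3})$ labels. Algorithm 2.1 therefore fails even if every true correspondence is supplied. The same happens when $p\le3$ and $d>5p/2$, when $p=4$ and $d\ge10$, and when $p\ge5$ and $d>p+6$.

**Example 5.3** (Two identical data sets). Let $p=d$, let $T_1=T_2$ be a grid in $[0,1]^d$, and let $f_1=f_2$ be a product of $d$ circular arcs. Label $d+1$ affinely independent corners. For $d\le5$, we have $\theta\to0$. For $d\ge7$, we have $\gamma/h^6\to0$, and Theorem 4.2 applies with either set in the role of $T_1$. The first computed coordinate is then asymptotically constant on each copy. In the limit it records only which copy a point belongs to.

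## 6. CONCLUSION

We have determined the order of the number of labels required by the semi-supervised alignment algorithm with PCA local coordinates. Recovery depends on comparing the curvature energy $h^6$ with the cost $\gamma$ of moving one data set relative to the other. Weighting the two sets removes the dependence on the smaller dimension, but the requirement of a label rate of order $h^6$ remains for every weight.

Our analysis does not give the limiting error when $\gamma\asymp h^6$. It also leaves open the cases excluded by (A3), in which the second data set is much larger or much more coarsely sampled than the first.
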